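# Provable Limits of Generative Behavior Cloning: How Much Stability Multi-Modal Behavior Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Block et al. showed that generative behavior cloning can match the per-time-step marginals of an arbitrary demonstrator, provided that low-level controllers shrink tracking errors by a small enough factor $\rho$ over each action chunk. They left open whether the resulting condition on the chunk length is necessary. We show that such a condition is necessary for every learner that returns a chunking policy conditioned on recent states, and we find the exact threshold. Suppose that the dynamics are unknown, and that the demonstrations occupy at most $M$ states at each chunk boundary after the first. In dimension $d$ and in the limit of high accuracy, the minimax number of demonstrations grows with the number of chunks at exponential rate exactly $d\log\max\{1,(2M-1)\rho\}$. The lower bound holds in smooth, globally contractive systems, and it allows discontinuous, stochastic and time-varying policies. In particular, no fixed chunk length prevents exponential compounding error for all demonstrators. We also show that the factor $\sqrt d$ in the condition of Block et al. is unavoidable for total variation continuous policies, and that the barrier disappears when the dynamics are known.

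## 1 Introduction

A modern imitation policy looks at its last few states, samples a *chunk* of actions from a generative model, executes the chunk, and samples again [4, 15]. Block, Jadbabaie, Pfrommer, Simchowitz and Tedrake [2] gave a theory for this design. They equip each demonstration with stabilizing controllers, and they noise observations both in training and in execution. Accurate conditional sampling then suffices to match the marginals of an arbitrary multi-modal expert.

One term of their bound survives even when sampling is exact. Suppose there are $H$ chunks, states have dimension $d$, and each chunk shrinks tracking errors by a factor $\rho$. For a policy that observes one state, this term is $\widetilde O(H\sqrt d\,\rho)$. Because of it, their chunk length must grow logarithmically with the desired accuracy. They prove lower bounds for the other main terms, and state that they believe this one is necessary too [2, Appendix F].

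The term might instead be an artifact of noising, since any $\rho<1$ suffices to follow a single demonstration. We therefore ask:

> *How strongly must each chunk contract before multi-modal demonstrations can be cloned without exponential compounding error?*

### 1.1 Contributions

**Theorem (informal).** *Let the dynamics be unknown, and let the demonstrations have $M$ modes at each chunk boundary. If $(2M-1)\rho\le1$, polynomially many demonstrations suffice to imitate their marginals. If $(2M-1)\rho>1$, accurate imitation by a chunking policy requires about $((2M-1)\rho)^{dH}$ demonstrations, and about this many suffice.*

For example, two modes in a scalar system that halves every error in every chunk require about $1.5^H$ demonstrations. Our results are as follows.

1. We determine the **exact compounding exponent** (Theorem 1). If each step contracts by $\gamma$, the critical chunk length is $\log(2M-1)/\log(1/\gamma)$.
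2. For arbitrary experts, a **chunk length logarithmic in the accuracy is necessary** for every learner (Corollary 3.1). The chunk-length term of [2] cannot be removed.
3. If $\rho$ exceeds a constant multiple of $d^{-1/2}$, total variation continuous policies **fail even at coarse accuracy** (Theorem 3).
4. **Knowing the dynamics removes the barrier** for every $\rho<1$ and every expert (Proposition 4.1). Thus stabilizing controllers can be exponentially less useful than a model.

The lower bounds concern policies that carry no memory between chunks. Section 3.3 explains why some such restriction is needed.

### 1.2 Key Ideas

**A dilemma at near-crossings.** Suppose the imitator may be displaced by up to $r$, and two modes are within $2r$ of each other. If it follows the nearer mode, then the unknown dynamics decide how often each mode is taken. To keep the mode probabilities correct, it must draw a mode afresh. This increases its displacement.

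**Why $2M-1$.** Place $M$ modes on a line with spacing $2r$. Neighbors must be treated alike, so all modes must be. An imitator just beyond one end then sometimes selects the other end, at distance $(2M-1)r$. After one chunk its displacement is $(2M-1)\rho r$, and the demonstrations can repeat the pattern at this new scale.

**Forcing an arbitrary policy to comply.** At small scales a smooth system acts linearly, so it moves a whole cloud of possible states at once. An irregular policy could make the effects cancel. We give the two end modes most of the mass, which makes the resulting equations diagonally dominant.

### 1.3 Related Work

**Compounding error.** When the expert can be learned in total variation or Hellinger distance, compounding is at most polynomial [12, 6]. For continuous actions, Simchowitz, Pfrommer and Jadbabaie [13] prove the closest earlier lower bounds. In stable systems, their bounds restrict the imitator's smoothness and stochasticity. Their bound for unrestricted policies uses unstable systems. Ours needs neither regularity of the policy nor instability, but it uses a multi-modal expert where theirs is smooth and deterministic. We borrow two devices from them: systems that agree on the demonstrations, and a nonparametric first step that seeds the error.

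**Action chunking.** Zhang et al. [14] show that, for deterministic stabilizing experts in open-loop stable systems, a chunk length depending only on stability and Lipschitz constants prevents compounding. Corollary 3.1 rules out such a guarantee for arbitrary experts. Lazzati et al. [8] exhibit particular accurate policies with exponential error under non-expansive dynamics. Dwell-time conditions for switched systems [7] compensate for transient overshoot, whereas our hard systems have none.

**Multi-modality and continuity.** Cao and Xie [3] use the total variation continuity of [2] to analyze action quantization, and they give a model-based remedy for cases where it fails. Mazza et al. [10] study what generative models need in order to represent several modes. Our lower bounds place no limit on representation. The passage from neighboring modes to all modes is a chain argument of the kind used in distributed computing [5]. Our upper bounds adapt the marginal-preserving resampling of [2].

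### 1.4 Organization

Section 2 gives the setting, Section 3 the threshold and the lower bounds, and Section 4 the matching algorithm. Section 5 reduces the lower bounds to an abstract game. The appendices contain all proofs.

## 2 Setting

**Dynamics and demonstrations.** The system is $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^d$, and norms are Euclidean. The horizon $T=H\tau$ consists of $H$ chunks of length $\tau$, starting at times $t_h=(h-1)\tau+1$. A demonstration is a trajectory $(\bar x_{1:T+1},\bar u_{1:T})\sim\mathcal D_{\rm exp}$. As in [2], it comes with controllers $\kappa_t(x)=\bar u_t+\bar K_t(x-\bar x_t)$.

**Assumption 2.1.** Fix any demonstration and chunk $h$, and run that chunk's controllers from two states $x,x'$ within distance $R$ of $\bar x_{t_h}$. The two runs stay within $C_0\|x-x'\|$ in states and inputs, and their final states are within $\rho\|x-x'\|$, where $\rho<1$.

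An instance is *$\gamma$-contractive* if all gains $\bar K_t$ vanish and $f(\cdot,u)$ is $\gamma$-Lipschitz for every $u$, where $0<\gamma<1$. Assumption 2.1 then holds with $C_0=1$, $R=\infty$ and $\rho=\gamma^\tau$.

**Definition 2.1 (Modes).** The expert has *$M$ modes of width $\omega$* if, for each $2\le h\le H$, the support of $\bar x_{t_h}$ is covered by $M$ sets of diameter at most $\omega$.

**Chunking policies.** A *chunking policy* $\pi=(\pi_h)$ is any sequence of probability kernels from the last $\tau_{\rm obs}\le\tau$ states to sequences of $\tau$ affine controllers. It is queried at the times $t_h$, and $\pi_1$ sees only $x_1$. A *learner* maps $n$ independent demonstrations to a chunking policy. It may be randomized, and it does not know $f$.

Some statements use a weak form of total variation continuity. We call $\pi$ *$\Lambda$-TVC* if $\mathrm{TV}(\pi_1(x),\pi_1(x'))\le\Lambda\|x-x'\|$ and the gains emitted by $\pi_1$ have norm at most $\Lambda$. Later chunks are unrestricted.

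**Desideratum.** The marginal imitation loss is
$$\mathcal L_\epsilon(\pi)=\max_{t\le T}\ \inf_{\text{couplings}}\ \mathbb P\big[\max\{\|\bar x_{t+1}-x^\pi_{t+1}\|,\|\bar u_t-u^\pi_t\|\}>\epsilon\big].$$
We write $\mathcal L=\mathcal L_{1/8}$. The definition in [2] also asks the coupling to agree at $x_1$. That can only increase the loss, so our lower bounds cover it.

## 3 Contraction must outpace the number of modes

### 3.1 The exact threshold

Fix $d,\tau\ge1$, $M\ge2$ and $\gamma\in(0,1)$, and put $\rho=\gamma^\tau$. Let $\mathcal C_H$ be the class of $\gamma$-contractive instances with $H$ chunks such that:

- $f$ is $C^\infty$ and inputs are scalar;
- the expert has $M$ modes of width zero and starts in $[0,1]^d$;
- all demonstrated coordinates are at most $HM^2$ in absolute value.

Let $n_H(p)$ be the least $n\ge1$ for which some learner achieves $\mathbb E\mathcal L\le p$ on every instance of $\mathcal C_H$.

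**Theorem 1.**
$$\lim_{p\downarrow0}\liminf_{H\to\infty}\frac{\log n_H(p)}H=\lim_{p\downarrow0}\limsup_{H\to\infty}\frac{\log n_H(p)}H=d\log\max\{1,(2M-1)\rho\}.$$

The upper bound follows from Theorem 4. The lower bound is part (a) of the next result.

**Theorem 2.** *Let $1<\lambda<(2M-1)\rho$. There are $p,c>0$, independent of $H$, such that the following hold for all large $H$.*

*(a) Every learner using $n\le c\lambda^{dH}$ demonstrations has $\mathbb E\mathcal L\ge p$ on some instance of $\mathcal C_H$.*

*(b) For $d=1$, there is a family in $\mathcal C_H$ with a single common expert distribution, and with dynamics affine in the state, such that every $c\lambda^H$-TVC policy has $\mathcal L\ge p$ on some member.*

*If $\lambda\le(2M-2)\rho$, one can take $p=c_0/(\tau M^3)$ for a universal $c_0>0$.*

Part (b) applies even when $\mathcal D_{\rm exp}$ is known exactly.

**Remark 3.1 (The hard instances are benign).** The hard experts are Markov. Perturbing a demonstrated input by at most $1/4$ has no effect, so the stability assumption of [2] holds. In part (a), the second derivatives of $f$ grow with $H$. If they must be bounded on bounded sets of states, uniformly in $H$, the same proof gives the lower bound $c\lambda^{dH/2}$.

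### 3.2 Consequences for arbitrary experts

Take $M=\lceil1/\rho\rceil+1\le3/\rho$ and $\lambda=2$ in Theorem 2.

**Corollary 3.1.** *For every $\gamma\in(0,1)$ and $\tau\ge1$, achieving expected loss below $c_0\rho^3/(27\tau)$ on scalar $\gamma$-contractive instances requires $\Omega(2^H)$ demonstrations. Hence, as $p\to0$, achieving loss $p$ with subexponential sample complexity requires*
$$\tau\ge\Big(\frac13-o(1)\Big)\frac{\log(1/p)}{\log(1/\gamma)}.$$

**Remark 3.2 (The term left open in [2]).** With exact sampling and noise level $\sigma$, the method of [2] executes its *replica policy*, which is $(1/2\sigma)$-TVC on our instances. That policy also reads the inputs in its observation window. In our construction these are always the same idle input, so Theorem 2(b) applies. For $\sigma=\lambda^{-H/2}$, every term in the bound of [2] except the chunk-length term can be made to vanish as $H\to\infty$. The loss nevertheless stays above $p$.

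In high dimension, failure no longer requires a demanding accuracy.

**Theorem 3.** *There are universal $C,c>0$ with the following property. Let $H\ge2$ and $\lambda:=\rho\sqrt d/C>1$. There is a family of $\gamma$-contractive instances in $\mathbb R^d$, with a common expert distribution, such that every $c\gamma\lambda^{H-1}$-TVC policy has $\mathcal L\ge c/\tau$ on some member.*

Thus the product $\rho\sqrt d$ appearing in [2] must be bounded for every policy with a subexponential TVC constant, however it is trained. The systems in Theorem 3 have vector inputs and are not smooth.

### 3.3 Scope of the lower bounds

The obstruction needs several modes, unknown dynamics, and a policy that forgets its previous choice. A policy with internal memory can select one demonstration and follow it to the end. A policy that reads its past inputs can emulate memory on our instances, by writing into the low-order digits of those inputs. Our bounds do not cover either kind of policy. They do cover policies conditioned on a short window of states, as in [4] and in the experiments of [2].

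## 4 Cluster resampling attains the threshold

Fix a partition of the region of initial states into $N$ cells of diameter at most $\delta$. Define
$$R_1=\delta,\qquad R_{h+1}=(2M-1)\rho R_h+M\omega .$$

**Algorithm.** In each chunk the policy selects one of the $n$ demonstrations and runs its controllers.

1. In chunk $1$, select uniformly among the demonstrations that start in the cell of $x_1$. If there are none, act arbitrarily.
2. For chunk $h+1$, link two demonstrations if their states at time $t_{h+1}$ are within $2\rho R_h$. Find the demonstration nearest to the current state, and select uniformly from its connected component.

Suppose each pair $(\bar x_{t+1},\bar u_t)$ is supported on $N'$ sets of diameter at most $\epsilon/2$. Put
$$R_\star=\min\Big\{R,\frac{\epsilon}{2C_0}\Big\},\qquad \mathrm{stat}(n)=\frac{\sqrt N+\sqrt{N'}+\sqrt{\log T}}{\sqrt n}.$$

**Theorem 4.** *Suppose Assumption 2.1 holds, the expert has $M$ modes of width $\omega$, and $\max_{h\le H}R_h\le R_\star$. Then cluster resampling satisfies $\mathbb E\mathcal L_\epsilon\le\mathrm{stat}(n)$.*

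On $\mathcal C_H$, take $\delta=\lambda_\star^{-H}/16$ with $\lambda_\star=\max\{1,(2M-1)\rho\}$. Then $N=O(\lambda_\star^{dH})$ and $N'=\mathrm{poly}(H)$. Hence $n_H(p)\le(O(\lambda_\star^{dH})+\mathrm{poly}(H))/p^2$, which gives the upper bound in Theorem 1.

With a model, the number of modes plays no role.

**Proposition 4.1.** *Suppose Assumption 2.1 holds and $\delta\le R_\star/2$. For any expert, a learner that knows $f$ can return a chunking policy with*
$$\mathbb E\mathcal L_\epsilon\le\mathrm{stat}(n)+\frac{2d\,\delta}{(1-\rho)^2R_\star}.$$

This is a statistical guarantee. We make no claim about running time.

## 5 Analysis Overview

### 5.1 The crossing game

Let $Y$ be a finite subset of the unit ball of a Euclidean space, with probability weights $w$. An *edge* $e=(s,y)\in Y^2$ has a source $s$ and a destination $y$. The target law of edges is $\mu=w\otimes w$.

In round $h$, the player sees a position $Z_h$ and draws $E_h$, which is an edge or an absorbing failure symbol $\perp$. A *strategy* consists of a law $P_1$ for $(Z_1,E_1)$ with $Z_1\in Y$, and kernels $q_h(\cdot\mid z)$ for $2\le h\le H$. For $h\ge2$ and $z\in Y$, put $P_h(z,e)=w(z)q_h(e\mid z)$. If $E_h=(s,y)$, the next position is
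$$Z_{h+1}=y+A_h(E_h,Z_h-s).\tag{1}$$
The *drift* $A_h$ satisfies $A_h(e,0)=0$. It is *allowed in round $h$* if each $A_h(e,\cdot)$ is $\beta_h$-Lipschitz, for given numbers $\beta_h$.

**Definition 5.1 (Tests).** A *test* $\theta$ is a sequence of $j\ge0$ drifts. To run it up to round $h>j$, start in round $h-j$ from $P_{h-j}$ and apply its drifts in rounds $h-j,\dots,h-1$. It is *admissible at $h$* if $h>j$ and these drifts are allowed in their rounds. Its *defect* is
$$\mathrm{def}_h(\theta)=\mathrm{TV}(\mathrm{Law}(E_h),\mu).$$

Let $\mathrm{far}_h$ be the $P_h$-probability of drawing an edge whose source is at distance at least $1$ from the position. The next two propositions show that small defects force such distant choices all the way to the last round.

**The game on a line.** Let $Y=\{0,\frac1{M-1},\dots,1\}$. Give each interior point weight $1/(10M)$, and split the rest equally between $0$ and $1$. Then
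$$w(0)=w(1)\ge0.45,\qquad \mu(0,y)\ge0.045/M.$$
Fix $\beta\in(\frac1{2M-1},\frac1{2M-2}]$ and put $z_j=1+\beta+\dots+\beta^j$. Let $k\ge0$ be the least integer with
$$\beta z_k\ge\frac1{2(M-1)}.\tag{2}$$
It exists because $\beta/(1-\beta)>1/(2M-2)$. Set $\beta_h=1$ for $h\le k$ and $\beta_h=\beta$ for $h>k$. Call $P_h$ *mixed* if
$$\frac23\le\frac{P_h(z,(0,y))}{w(z)\mu(0,y)}\le\frac43\qquad\text{for all }z,y\in Y.$$

**Proposition 5.1.** *There is a countably supported measure $\nu$ on tests of length at most $k+1$ with linear drifts, depending only on $(M,\beta)$, with the following properties. Its mass $B\ge1$ is finite, and $B\le600M^2$ if $k=0$. Moreover, if $P_1$ is mixed and*
$$\int_{\theta\text{ admissible at }h}\mathrm{def}_h(\theta)\,d\nu(\theta)\le\frac1{70M}\qquad(2\le h\le H),\tag{3}$$
*then $\mathrm{far}_H\ge1/8$.*

**The game on a sphere.** Let $Y$ be a finite $d^{-1/2}$-net of the unit sphere of $\mathbb R^d$. Let $w$ be the law of the net point nearest to a uniform point on the sphere. Set $\beta_h=C/\sqrt d$.

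**Proposition 5.2.** *Let $C$ be a large enough universal constant and let $d>C^2$. Suppose $\mathrm{far}_1\ge1/2$, and that in every round every admissible test of length at most one has defect at most $0.01$. Then $\mathrm{far}_H\ge1/2$.*

### 5.2 Instantiation for control

Fix allowed drifts $A_1,\dots,A_{H-1}$, and define scales
$$r_H=1/\gamma,\qquad r_h=r_{h+1}\beta_h/\rho .$$
The position of a state in round $h$ is $\zeta_h(x)=x/r_h$. When the game is on a line, we use only the first coordinate of $x$, and we identify scalars with points of the first axis. We also permit $\zeta_1$ to be any $(1/r_1)$-Lipschitz map.

There is one *idle* label, and one label $(h,e)$ for each round $h$ and edge $e=(s,y)$. Their maps are
$$\begin{aligned}
f_{\rm idle}(x)&=\gamma x,\\
f_{h,e}(x)&=\gamma^{1-\tau}r_{h+1}\big(y+A_h(e,\zeta_h(x)-s)\big)\qquad(h<H),\\
f_{H,e}(x)&=\zeta_H(x)-s .
\end{aligned}$$
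All are $\gamma$-Lipschitz, since $\gamma^{1-\tau}r_{h+1}\beta_h/r_h=\gamma$.

Assign the labels $\ell$ to inputs $u_\ell$ at mutual distance at least one. We use $0,1,\dots,HM^2$ for the line, and vertices of a hypercube for the sphere. Let $\chi:[0,\infty)\to[0,1]$ be smooth and $5$-Lipschitz, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define
$$f(x,u)=\sum_\ell\chi(\|u-u_\ell\|)\,f_\ell(x).\tag{4}$$
At most one term is nonzero, so $f(\cdot,u)$ is $\gamma$-Lipschitz.

The expert starts with $\zeta_1(x_1)\in Y$. At time $t_h$ it draws a fresh $y\sim w$ and plays the label $(h,(\zeta_h(x_{t_h}),y))$. It then idles for $\tau-1$ steps. Its source always equals its position, so **the demonstrations do not depend on the drifts**.

We *read* an input as $\ell$ if it is within $1/4$ of $u_\ell$. A chunking policy then induces a strategy:

- $E_h=e$ if the first input of chunk $h$ reads as $(h,e)$, and $E_h=\perp$ if there is no such $e$;
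- $P_1$ is the law of $(\zeta_1(x_1),E_1)$;
- $q_h(\cdot\mid z)$ is the law of $E_h$ when the observed states are $x_{t_h-i}=\gamma^{-i}r_hz$ for $0\le i<\tau_{\rm obs}$.

This strategy does not depend on the drifts either.

**Lemma 5.3.** *Let $\mathcal L$ be the policy's loss on system (4). Let $h\ge2$ and $1\le a\le h$, and suppose $a=1$ or $A_{a-1}=0$. Then*
$$\mathrm{def}_h(A_a,\dots,A_{h-1})\le(h-a+3)\tau\mathcal L .$$
*If $A_{H-1}=0$, then also $\mathrm{far}_H\le3\tau\mathcal L$.*

A small loss therefore makes both the defects and $\mathrm{far}_H$ small. By the two propositions, this is impossible once the first edge is nearly independent of the first position. Either a shortage of data or total variation continuity produces that independence.

## 6 Discussion

For chunking policies, the required contraction depends on the behavior being imitated: with $M$ modes, the threshold is $\rho=1/(2M-1)$. Beyond it, no choice of generative model, loss or noise schedule avoids exponential sample complexity.

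Three questions remain open. We have not determined the best power of $\rho$ in Corollary 3.1. We have not determined how much the chunk length for arbitrary experts must grow with $H$. Finally, Theorem 3 uses non-smooth dynamics chosen after the policy, whereas Theorem 2 uses smooth dynamics drawn from a fixed prior. We do not know whether Theorem 3 has a version of the latter kind.

## A Analysis of the Crossing Game

### A.1 Proof of Proposition 5.1

We prove by induction that, for $2\le h\le H$,
$$\frac23\le\frac{q_h((0,y)\mid z)}{\mu(0,y)}\le\frac43\qquad\text{for all }y\in Y,\ z\in Y\cup\{z_1,\dots,z_k\}.\tag{5}$$
This implies that $P_h$ is mixed. At $h=H$ it gives $\mathrm{far}_H\ge\frac23w(1)w(0)>1/8$, as required.

Fix $1\le h<H$, and assume that $P_1$ is mixed and that (5) holds in rounds $2,\dots,h$. Fix an edge $e$ and write
$$g(z)=q_{h+1}(e\mid z),\qquad G_y(a)=g(y+a)-g(y).$$
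Let $A^{y,a}$ be the drift that multiplies by $a$ on the edge $(0,y)$ and vanishes on all other edges.

Call a quantity *controlled with mass $b$* if its absolute value is at most $\int\mathrm{def}_{h+1}\,d\nu'$ for a countably supported measure $\nu'$, of mass at most $b<\infty$, on tests admissible at $h+1$. We require that $\nu'$ not depend on the strategy or on $e$, and that it depend on $h$ only through whether $h\le k$. Finite sums of controlled quantities are controlled.

**Step 1: for $|a|\le\beta_h$, $G_y(a)$ is controlled with mass $300M$.** Compare the one-round tests $A^{y,a}$ and $A^{y,0}$. Their probabilities of $E_{h+1}=e$ differ by
$$D(a)=\sum_{z\in Y}m_zG_y(az),\qquad m_z:=P_h(z,(0,y)).$$
Each probability differs from $\mu(e)$ by at most its test's defect, so $D(a)$ is controlled with mass $2$.

Since $P_h$ is mixed, $m_1\ge1/(75M)$. For interior $z$, we also have $m_z/m_1\le2w(z)/w(1)\le1/(2M)$. As $G_y(0)=0$,
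$$|G_y(a)|\le75M\,|D(a)|+\frac1{2M}\sum_{z\in Y\setminus\{0,1\}}|G_y(az)|.$$
The coefficients in the last sum total at most $1/2$. Iterate this inequality. The remainder tends to zero because $|G_y|\le1$, and the total mass is at most $75M\cdot2\cdot2=300M$.

**Step 2: for $|a|\le\beta z_k$, $G_y(a)$ is controlled.** If $k=0$, this is Step 1. If $h\le k$, it also follows from Step 1, because $\beta z_k\le1=\beta_h$. So let $h>k\ge1$.

For $|b|\le\beta$, consider the test consisting of $k$ copies of $A^{1,\beta}$ followed by $A^{y,b}$. It is admissible at $h+1$. Each copy of $A^{1,\beta}$ sends a position $z$ either into $Y$ or to $1+\beta z$. Hence, barring failure, $Z_h$ lies in a finite set $S\subset[0,z_k]$ determined by $(M,\beta)$.

Let $m'_z$ be the probability that $Z_h=z$ and $E_h=(0,y)$. It does not depend on $b$. One way to reach $z_k$ is to start at $z_0=1$ and take the edge $(0,1)$ in each of the $k$ rounds. The induction hypothesis therefore gives
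$$m'_{z_k}\ge m_\star:=w(1)\big(\tfrac23\mu(0,1)\big)^k\cdot\tfrac23\mu(0,y)>0 .$$
Comparing with the test that has $b=0$ shows that $D'(b)=\sum_{z\in S}m'_zG_y(bz)$ is controlled. For $|a|\le\beta z_k$, take $b=a/z_k$ to obtain
$$|G_y(a)|\le\frac1{m_\star}\Big(|D'(a/z_k)|+\sum_{z\in S\setminus\{z_k\}}|G_y(az/z_k)|\Big).$$
The finitely many ratios $z/z_k$ in the sum lie in $[0,1)$. After a number of iterations depending only on $(M,\beta)$, every argument of $G_y$ lies in $[-\beta,\beta]$, where Step 1 applies.

**Step 3: chaining.** By (2), the midpoint of two neighbors $y,y'\in Y$ is within $\beta z_k$ of both. Two applications of Step 2 show that $g(y)-g(y')$ is controlled. For $1\le j\le k$, we have $z_j-1=\beta z_{j-1}\le\beta z_k$, so $g(z_j)-g(1)$ is controlled as well. The empty test shows that $\sum_yw(y)g(y)-\mu(e)$ is controlled with mass $1$.

Let $\nu$ be the sum of the measures just used, over both cases $h\le k$ and $h>k$. If $k=0$, only the second case occurs, and the mass is at most $2(M-1)\cdot300M+1\le600M^2$. By the triangle inequality and (3),
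$$|g(z)-\mu(e)|\le\frac1{70M}\qquad\text{for all }z\in Y\cup\{z_1,\dots,z_k\}.$$
For $e=(0,y)$, the right side is at most $\mu(e)/3$. This proves (5) in round $h+1$. ∎

### A.2 Proof of Proposition 5.2

We use Lévy's concentration theorem in the following form [9]. For every $c_1>0$ there is $C_1$ such that, in every dimension $d$, the $(C_1/\sqrt d)$-neighborhood of a subset of the unit sphere of measure at least $c_1$ has measure at least $0.99$.

Suppose that $\mathrm{far}_h\ge1/2>\mathrm{far}_{h+1}$ for some $h$. We construct a test with a large defect.

Call a source $s$ *near* $z\in Y$ if $\|z-s\|<1$, or equivalently $\langle z,s\rangle>1/2$. The empty test bounds the probability of $\perp$ by $0.01$. So under $P_{h+1}$, the source is near the position with probability at least $0.49$. Let $Y'$ be the set of $z$ at which this conditional probability is at least $1/3$. Then $w(Y')\ge0.2$.

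For $\xi\sim\mathcal N(0,I_d)$, define
$$V=\{s\in Y:\langle\xi,s\rangle\ge22\},\qquad S=\{z\in Y:q_{h+1}(V\times Y\mid z)\ge\tfrac14\}.$$
Fix $z\in Y'$ and condition on $\langle\xi,z\rangle\ge50$. For each near $s$, the value $\langle\xi,s\rangle$ is at least $25$ plus a centered Gaussian of variance at most one. Thus $s\notin V$ with probability at most $0.01$. By Markov's inequality, with probability at least $0.96$, three quarters or more of the near mass of $q_{h+1}(\cdot\mid z)$ has its source in $V$. In that case $z\in S$.

It follows that $\mathbb E\,w(S)\ge2c_1$ for a universal $c_1>0$. Since $d$ is large, $\mathbb P[\|\xi\|>2\sqrt d]\le c_1$. We may therefore fix $\xi$ with $\|\xi\|\le2\sqrt d$ and $w(S)\ge c_1$. Let $U$ be uniform on the sphere. Rounding $U$ to the net changes $\langle\xi,U\rangle$ by at most $2$, so Chebyshev's inequality gives
$$w(V)\le\mathbb P[\langle\xi,U\rangle\ge20]\le0.01 .$$

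Apply Lévy's theorem to the set of points that round into $S$. If $C\ge C_1+2$, all but $0.01$ of the mass of $w$ lies within $C/\sqrt d$ of $S$. For each such $y$, choose $v(y)$ with $y+v(y)\in S$ and $\|v(y)\|\le C/\sqrt d$. Put $v(y)=0$ for the others. The drift
$$A((s,y),\Delta)=v(y)\min\{1,\|\Delta\|\}$$
is allowed in round $h$.

Under $P_h$, the law of the destination is within $0.01$ of $w$. Since $\mathrm{far}_h\ge1/2$, the test $A$ puts $Z_{h+1}$ in $S$ with probability at least $0.48$. The next source then lies in $V$ with probability at least $0.12$. As $\mu(V\times Y)\le0.01$, the defect is at least $0.11$, a contradiction. ∎

## B Lower Bounds in the Control System

### B.1 Proof of Lemma 5.3

At each time, the law of the reading of the policy's input is within $\mathcal L$, in total variation, of the law of the expert's label. Call chunk $j$ *clean* if $E_j\ne\perp$ and its other inputs read as idle. Each chunk is unclean with probability at most $\tau\mathcal L$.

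After a clean chunk $j<H$, the new position obeys (1). Since $\tau_{\rm obs}\le\tau$, the observed states are then exactly those used to define $q_{j+1}$.

Suppose $a>1$. If chunk $a-1$ is clean, start a copy of the game at the actual position in round $a$. Otherwise, start it in the failure state. Since $A_{a-1}=0$, the position after a clean chunk is that chunk's destination. The starting law is therefore within $\tau\mathcal L$ of $w$: the destination contributes $\mathcal L$, and the idle steps contribute $(\tau-1)\mathcal L$.

Couple this copy to the actual process so that they agree until an unclean chunk occurs. The probability of an unclean chunk among $a-1,\dots,h-1$ is at most $(h-a+1)\tau\mathcal L$. Hence the laws of $(Z_h,E_h)$ in the test and in the system are within $(h-a+2)\tau\mathcal L$. For $a=1$ the starting laws coincide, and the same bound holds.

For $h\ge2$, the expert's edge has law $\mu$, so the actual law of $E_h$ is within $\mathcal L$ of $\mu$. This proves the first claim.

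For the second claim, take $a=h=H$. A source at distance at least one from the position gives $\|x_{t_H+1}\|\ge1$, whereas $\bar x_{t_H+1}=0$. In the system, this event has probability at most $\mathcal L$. Thus $\mathrm{far}_H\le2\tau\mathcal L+\mathcal L$. ∎

### B.2 The first round of a TVC policy

**Lemma B.1.** *Let $\zeta_1(x)=x/r_1$ and $x_1=r_1Z_1$ with $Z_1\sim w$. If $\pi$ is $\Lambda$-TVC and $\max\{\mathcal L,2\Lambda r_1\}\le\eta\le1/8$, then $\mathrm{TV}(P_1,w\otimes\mu)\le5\eta$.*

*Proof.* By averaging, there is $z_\star\in Y$ at which the first input is within $1/8$ of some $u_{(1,e)}$ with probability at least $1-\eta$. Let $Q$ be the law of $E_1$ at $z_\star$.

Every other initial state is within $2r_1$ of $r_1z_\star$. The controllers drawn at the two states can be coupled to agree with probability at least $1-\eta$. When they agree, the first inputs differ by at most $2\Lambda r_1\le1/8$. So the law of $E_1$ at every initial state is within $2\eta$ of $Q$.

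Consequently $\mathrm{TV}(P_1,w\otimes Q)\le2\eta$. The overall law of $E_1$ is within $\eta$ of $\mu$, so $\mathrm{TV}(Q,\mu)\le3\eta$. ∎

### B.3 Proof of Theorem 2

By increasing $\lambda$ if needed, assume $\lambda\ge(2M-2)\rho$. Use the game on a line with $\beta=\rho/\lambda$. Note that $k=0$ when $\lambda=(2M-2)\rho$. For large $H$,
$$r_1=\gamma^{-1}\beta^{-k}\lambda^{1-H},\qquad \max_hr_h=1/\gamma .$$
All demonstrated states after the first then have norm at most $1/\rho<2M$. The instances below therefore belong to $\mathcal C_H$.

**The prior on drifts.** Draw $\theta\sim\nu/B$ and pad it with leading zero drifts to length $k+2$. Repeat this block periodically, with a uniformly random shift. Replace by zero any drift that is not allowed in its round. For a fixed policy, let $\bar{\mathcal L}$ be its average loss under this prior.

If $\theta$ is admissible at $h$, then one of the $k+2$ shifts places it just before round $h$. It is then preceded by a zero drift or by the start of the episode. Also, $A_{H-1}=0$ with probability at least $1/(k+2)$. Lemma 5.3 gives
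$$\int_{\theta\text{ admissible at }h}\mathrm{def}_h\,d\nu\le B(k+2)(k+4)\tau\bar{\mathcal L},\qquad \mathrm{far}_H\le3(k+2)\tau\bar{\mathcal L}.$$
Define
$$\eta=\frac1{4000M^2},\qquad p_1=\min\Big\{\eta,\ \frac1{70MB(k+2)(k+4)\tau}\Big\},\qquad p=\frac{p_1}2 .$$
If $k=0$, then $p\ge c_0/(\tau M^3)$.

If $\bar{\mathcal L}<p_1$, then (3) holds and $\mathrm{far}_H<1/8$. By Proposition 5.1, $P_1$ is then not mixed. On the other hand, $w(z)\mu(0,y)\ge0.0045/M^2$, so $P_1$ is mixed whenever
$$|P_1(z,(0,y))-w(z)\mu(0,y)|\le5\eta\qquad\text{for all }z,y\in Y.\tag{6}$$
Thus **(6) and $\bar{\mathcal L}<p_1$ cannot both hold**.

**Part (b).** Use the initial law of Lemma B.1. Choose $c$ so that $\Lambda\le c\lambda^H$ implies $2\Lambda r_1\le\eta$. If $\bar{\mathcal L}<p_1$, then some system in the family has loss below $\eta$, and Lemma B.1 gives (6). Hence $\bar{\mathcal L}\ge p_1$.

**Part (a).** Put $J=\lfloor1/(5r_1)\rfloor$, and let $x_1$ be uniform on the grid $X=\{1/J,\dots,1\}^d$. Draw independent values $\xi_v\sim w$ for $v\in X$, and set
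$$\zeta_1(x)=\sum_{v\in X}\xi_v\,\chi(J\|x-v\|).$$
This map is smooth and $5J$-Lipschitz, with $5J\le1/r_1$ and $\zeta_1(v)=\xi_v$. For small $c$ and large $H$, the bound $n\le c\lambda^{dH}$ gives $n\le\eta|X|$, and also $|X|\ge M^2/\eta^2$.

Condition on the demonstrations and on the learner's randomness. The policy is now fixed, and the values $\xi_v$ at unseen grid points are still independent with law $w$. Let $Q(e\mid v)$ be the probability of $E_1=e$ when $x_1=v$. Then
$$P_1(z,e)-w(z)\,\mathbb P[E_1=e]=\frac1{|X|}\sum_{v\in X}\big(\mathbf 1\{\xi_v=z\}-w(z)\big)Q(e\mid v).\tag{7}$$
The seen points contribute at most $\eta$ in absolute value. The contribution of the unseen points has mean zero and variance at most $1/(4|X|)$.

Let $\hat w(0)$ be the fraction of $v$ with $\xi_v=0$. Unconditionally, it has mean $w(0)$ and variance at most $1/(4|X|)$. Apply Chebyshev's inequality and a union bound over $M^2+1$ events. With probability at least $1/2$, both of the following hold:

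- the quantity (7) is at most $2\eta$ in absolute value for all $z\in Y$ and all $e=(0,y)$;
- $|\hat w(0)-w(0)|\le\eta$.

On this event, suppose that $\bar{\mathcal L}<p_1$. Then $\mathbb P[E_1=(0,y)]$ is within $\eta$ of the expert's probability $\hat w(0)w(y)$. Together with the two bounds above, this gives (6), a contradiction. So $\bar{\mathcal L}\ge p_1$ with probability at least $1/2$.

The drifts are independent of $(\xi_v)$, of the demonstrations and of the learned policy. The expected loss over the random instance is therefore $\mathbb E\bar{\mathcal L}\ge p$, and some fixed instance has expected loss at least $p$. ∎

For Remark 3.1, take $J=\lfloor r_1^{-1/2}/5\rfloor$ instead. The second derivatives of $f_{1,e}$ are then $O(r_1J^2)=O(1)$, all other maps $f_\ell$ are affine with bounded coefficients, and $|X|$ is of order $\lambda^{dH/2}$.

### B.4 Proof of Theorem 3

The condition $\lambda>1$ implies $d>C^2$. Use the game on a sphere, the initial law of Lemma B.1, and the family of all systems (4) with allowed drifts. Here $r_1=\gamma^{-1}\lambda^{1-H}$.

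Take $c=10^{-3}$, and suppose a $c\gamma\lambda^{H-1}$-TVC policy has loss below $c/\tau$ on the whole family. By Lemma 5.3, every admissible test of length at most one has defect at most $4c$. In round $1$, this follows directly from the loss bound. The lemma also gives $\mathrm{far}_H\le3c$.

Lemma B.1 with $\eta=2c$ shows that $P_1$ is within $0.01$ of $w\otimes\mu$. Since $d$ is large, two independent draws from $w$ are at distance at least one with probability at least $0.9$. So $\mathrm{far}_1\ge1/2$, and Proposition 5.2 gives $\mathrm{far}_H\ge1/2$, a contradiction. ∎

## C Upper Bounds

### C.1 Proof of Theorem 4

Let $I_h$ be the index of the demonstration selected in chunk $h$, and suppose that the initial cell contains a demonstration.

**Tracking.** We claim that $\|x_{t_h}-\bar x^{I_h}_{t_h}\|\le R_h$. This holds for $h=1$. If it holds for $h$, then $x_{t_{h+1}}$ is within $\rho R_h$ of demonstration $I_h$. It is also within $\rho R_h$ of the nearest demonstration, so these two are linked. Thus $I_{h+1}$ is uniform on the component of $I_h$.

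Any two members of a component can be joined by at most $M-1$ links between distinct modes and at most $M$ moves within a mode. The component therefore has diameter at most $2(M-1)\rho R_h+M\omega$. Adding $\rho R_h$ gives $R_{h+1}$, which proves the claim. By Assumption 2.1, all states and inputs in chunk $h$ are within $\epsilon/2$ of those of demonstration $I_h$.

**Marginals.** Let $V_0$ be the total variation distance between the true and empirical laws of the initial cell. Count an empty cell as a failure. Then the law of $I_1$ is within $V_0$ of uniform. Resampling uniformly within components preserves the uniform law, so every $I_h$ is within $V_0$ of uniform.

Make the $N'$ sets covering $(\bar x_{t+1},\bar u_t)$ disjoint, and let $V_t$ be the total variation distance between the true and empirical laws on these sets. Composing the couplings gives
$$\mathcal L_\epsilon\le V_0+\max_{1\le t\le T}V_t .$$
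By Cauchy–Schwarz, $\mathbb EV_0\le\frac12\sqrt{N/n}$ and $\mathbb EV_t\le\frac12\sqrt{N'/n}$. Changing one demonstration changes $V_t$ by at most $1/n$. The bounded differences inequality [11] gives $\mathbb Ee^{s(V_t-\mathbb EV_t)}\le e^{s^2/(8n)}$, and hence
$$\mathbb E\max_tV_t\le\tfrac12\sqrt{N'/n}+\sqrt{\log T/(2n)}.$$
Summing these bounds proves the theorem. ∎

### C.2 Proof of Proposition 4.1

For each $h\ge2$, draw an independent, uniformly shifted cubic grid [1] of side $\sigma=(1-\rho)R_\star/(2\sqrt d)$. Given the grids, the learner uses $f$ to define a simulated process:

- $I_1$ is uniform, and $X_1=\bar x_1^{I_1}$;
- $X_{h+1}$ results from running chunk $h$ of demonstration $I_h$ from $X_h$;
- $I_{h+1}$ is a fresh draw from the conditional law of $I_h$ given the grid cell of $X_{h+1}$.

Every $I_h$ is uniform. We claim that $\|X_h-\bar x^{I_h}_{t_h}\|\le R_\star/2$ almost surely. If this holds for $h$, then some possible value of $X_{h+1}$ in the observed cell is within $\rho R_\star/2$ of demonstration $I_{h+1}$. The cell has diameter $(1-\rho)R_\star/2$, so the claim holds for $h+1$.

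The returned policy uses step 1 of cluster resampling in the first chunk. In later chunks it draws from the conditional law above for the observed cell, and it acts arbitrarily in cells that the simulation never visits.

Couple the real and simulated processes so that their first indices agree except with probability $V_0$. While their indices agree, Assumption 2.1 gives $\|x_{t_h}-X_h\|\le\rho^{h-1}\delta$. The real state is then within $R_\star$ of its selected demonstration.

The grid of round $h$ is independent of these two states, so it separates them with probability at most $\sqrt d\,\rho^{h-1}\delta/\sigma$. Otherwise the next indices can be coupled to agree. The total probability of a separation is at most
$$\frac{\sqrt d\,\delta}{(1-\rho)\sigma}=\frac{2d\,\delta}{(1-\rho)^2R_\star}.$$
Adding the bounds on $V_0$ and $\max_tV_t$ from Section C.1 completes the proof. ∎
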